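\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\sig}{\bm\sigma}
\newcommand{\sigs}{\bm\sigma^\star}
\newcommand{\sigh}{\hat{\bm\sigma}}
\newcommand{\bt}{\bm\tau}
\newcommand{\bth}{\bm\theta}
\newcommand{\bh}{\bm h}
\newcommand{\bff}{\bm f}
\newcommand{\Y}{\bm Y}
\newcommand{\W}{\bm W}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\UU}{\mathcal U}
\newcommand{\HF}{\mathsf H}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
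\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Coherence-Free Tail Bounds for Low-Rank Tensors:\\ Optimal Rate and Exact Constant of the Profile MLE in Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit symmetric tensor of order $k$, dimension $d$ and rank $R$ is observed in Gaussian noise at signal-to-noise ratio $\lambda$. Aza\"is, Dalmao and De Castro bound the squared error of the profile maximum likelihood estimator by a quantity of order $\sqrt{Rd\log k}/(\kappa\lambda)$, where $\kappa$ is a lower bound on the coherence. We replace this by $Rd\log k/\lambda^2$, with explicit constants, for every rank and with no coherence assumption. We then find the exact constant at large order. For fixed $R$ and $k\to\infty$, uniformly in $d\ge R$, the worst-case squared error is $(2(R-1)+o(1))(d-1)\log k/\lambda^2$ above the threshold $\lambda^2=R(d-1)\log k$, while below it the estimator can be asymptotically orthogonal to the signal. Finally, for $R\ge2$ the rate is minimax up to absolute constants: at all ranks if $k^2\le d$, where it saturates at the dimension of the tensor space, and over an explicit range of ranks otherwise. The upper bounds rest on two facts. The supremum of a Gaussian linear form over a cone is controlled, through Hermite polynomials, by the Hilbert function of the cone. Moreover, any span of rank-one tensors, however ill-conditioned, has an orthonormal basis localized at its components.
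\end{abstract}

\section{Introduction}

\subsection{The model and the profile MLE}

Let $k,d\ge3$, and let $\T(k,d)$ be the space of real symmetric tensors of order $k$ on $\R^d$, with the Frobenius inner product. Its dimension is $N=\binom{k+d-1}{k}$. We observe
\begin{equation}\label{eq:model}
\Y=\lambda\sigs+\W,\qquad \|\sigs\|_F=1,\quad\lambda>0,
\end{equation}
where $\W$ is a standard Gaussian vector of $\T(k,d)$. Write
\[
\V_R:=\Big\{\sum_{j=1}^Ra_jt_j^{\otimes k}\ \Big|\ a_j\in\R,\ t_j\in\mathbb S^{d-1}\Big\}
\]
for the tensors of rank at most $R$, and $\mathfrak S_R$ for those of unit norm. For $\kappa\in(0,1]$, the set $\CC_{R,\kappa}$ of tensors of \emph{coherence} at least $\kappa$ consists of the unit tensors having a decomposition of length at most $R$ whose Gram matrix $(\ip{t_i}{t_j}^k)_{i,j}$ has smallest eigenvalue at least $\kappa^2$. We also allow $\kappa=0$, and let $\CC_{R,0}$ be the closure of $\mathfrak S_R$. All these sets are compact.

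\paragraph{Profile Maximum Likelihood Estimator.}
The estimator studied by Aza\"is, Dalmao and De Castro \cite{ADD} is
\begin{equation}\label{eq:mle}
\sigh\in\operatorname*{arg\,max}_{\sig\in\CC_{R,\kappa}}\ip{\Y}{\sig},\qquad\hat\lambda=\ip{\Y}{\sigh}.
\end{equation}
Their main result \cite[Theorem~1]{ADD} says that, if $\kappa>0$ and $\sigs\in\CC_{R,\kappa}$, then
\begin{equation}\label{eq:old}
\|\sigh-\sigs\|_F^2\le\frac{4\sqrt R\,u}{\kappa\lambda}
\end{equation}
outside an event whose probability is bounded by an explicit Kac--Rice tail in $u$. Confidence $1-\alpha$ corresponds to a level $u$ of order $\sqrt{d\log k+\log(1/\alpha)}$.

\subsection{Geometric reduction and the noise level of a cone}

The \emph{noise level} of a cone $\K\subset\T(k,d)$ is
\[
\Gamma(\K):=\sup\big\{|\ip{\W}{\bt}|\ \big|\ \bt\in\K,\ \|\bt\|_F\le1\big\}.
\]
For example, $\Gamma(\V_1)$ is the two-sided supremum of the Kostlan--Shub--Smale field. The proof of \eqref{eq:old} loses in two places. It bounds $\ip\W{\sigh}$ and $\ip\W{\sigs}$ separately, which gives $1/\lambda$ instead of $1/\lambda^2$. It then reduces to rank one through the coefficients $a_j$, which gives the factor $1/\kappa$.

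We keep the difference $\sigh-\sigs$, so that the error is controlled by $\Gamma(\R\sigs+\V_R)$ (Lemma~\ref{lem:tube}). This cone contains arbitrarily ill-conditioned tensors, and no reduction through the coefficients is possible. We use instead the \emph{Hilbert function}
\[
\HF_\K(m):=\dim\spn\{\bt^{\otimes m}\mid\bt\in\K\},
\]
which does not see conditioning. Theorem~\ref{thm:HH} shows that $\P\{\Gamma(\K)>2\sqrt m\}\le e\sqrt m\,\HF_\K(m)e^{-2m}$ for every cone. For $\R\sigs+\V_R$ this leads to the \emph{Hermite--Hilbert} failure probability
\begin{equation}\label{eq:deltaHH}
\delta_{\mathrm{HH}}(m):=e\sqrt m\;e^{-2m}\sum_{m_1+\dots+m_R\le m}\ \prod_{j=1}^R\binom{km_j+d-1}{d-1}.
\end{equation}

\subsection{Hierarchy of error bounds and main theorem}

The first bound holds for every value of the parameters, and assumes nothing on the signal.

\begin{theorem}[Coherence-free estimation error bound]\label{thm:main}
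Let $k,d\ge3$, $R\ge1$, $\kappa\in[0,1]$, and let $\sigs$ be any unit tensor. For every integer $m\ge1$ and $u=2\sqrt m$, with probability at least $1-\delta_{\mathrm{HH}}(m)$,
\begin{equation}\label{eq:main}
\|\sigh-\sigs\|_F\le\min_{\sig\in\CC_{R,\kappa}}\|\sig-\sigs\|_F+\frac{2u}\lambda .
\end{equation}
For every $\alpha\in(0,1)$, the same inequality holds with probability at least $1-\alpha$ at the level
\begin{equation}\label{eq:ualpha}
u_\alpha:=\sqrt{2R(d-1)\log k+2\log(1/\alpha)}+2\sqrt{Rd}+2.
\end{equation}
In particular, if $\sigs\in\CC_{R,\kappa}$, then $\|\sigh-\sigs\|_F^2\le4u_\alpha^2/\lambda^2$ with probability at least $1-\alpha$.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
Up to an absolute constant, the new rate is at most the square of the old one evaluated at $\kappa=1$. The coherence constraint, described as essential in \cite[Remark~3]{ADD}, can be dropped. The gain is visible in small dimension. Take $(k,d,R,\kappa)=(3,5,1,1)$ and $\alpha=10^{-3}$. The level $u=5.188$ computed in \cite{ADD} gives the squared error bound $20.75/\lambda$. Here $\delta_{\mathrm{HH}}(11)=190983\,e^{-21}\sqrt{11}<10^{-3}$ gives $176/\lambda^2$, which is smaller whenever the former bound is below $2$.
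\end{remark}

\paragraph{Exact constant and threshold.}
The second bound has an unspecified constant in its remainder, but its leading term cannot be improved. Set
\begin{equation}\label{eq:Delta}
\Delta:=\sqrt{(d-1)\log k},\qquad\eta:=\sqrt{R(d+R)\log(eR\log k)+\log(1/\alpha)}.
\end{equation}

\begin{theorem}[Sharp error bound]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \emph{(Upper bound.)} There is an absolute constant $C_0$ with the following property. Let $k,d\ge3$, $R\ge1$, $\kappa\in[0,1]$, $\alpha\in(0,1)$ and $\sigs\in\mathfrak S_R\cap\CC_{R,\kappa}$. If $\lambda\ge\sqrt R\,\Delta+C_0\eta$, then, with probability at least $1-\alpha$,
\begin{equation}\label{eq:sharp}
\|\sigh-\sigs\|_F\le\frac{\sqrt{2(R-1)}\,\Delta+C_0\eta}{\lambda}.
\end{equation}
\item[\textup{(ii)}] \emph{(Sharpness.)} Fix $R\ge1$ and $\kappa\in[0,1)$. Let $k\to\infty$, and let $d\ge\max(3,R)$ and $\lambda$ depend on $k$ in any way such that $\lambda^2/\Delta^2\to\beta\in(0,\infty]$. There are signals $\sigs\in\CC_{R,1}$ for which, in probability,
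\[
\frac{\lambda^2\|\sigh-\sigs\|_F^2}{(d-1)\log k}\to2(R-1)\quad\text{if }\beta>R,
\qquad\qquad
\ip{\sigh}{\sigs}\to0\quad\text{if }\beta<R.
\]
\end{enumerate}
\end{theorem}

At fixed $\alpha$, the remainder $\eta$ is $o(\sqrt R\,\Delta)$ as $k\to\infty$ whenever $R\le d$ and $\log R=o(\log k)$. The signals in (ii) have orthogonal components. Thus, to leading order, nearly collinear components are no harder for the profile MLE than orthogonal ones in Frobenius loss.

\paragraph{Optimality among all estimators.}
Let $\mathcal R^\star:=\inf_{\tilde\sig}\sup_{\sigs\in\CC_{R,\kappa}}\E\|\tilde\sig-\sigs\|_F^2$ be the minimax risk, where the estimator $\tilde\sig$ may use $\lambda$. Put $N_\star:=N$ if $k^2\le d$, and $N_\star:=N^{1/8}$ otherwise.

\begin{theorem}[Two-sided bracketing of the minimax risk]\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for all $k,d\ge3$, $R\ge2$, $\kappa\in[0,1/2]$ and $\lambda>0$,
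\[
c\min\Big\{1,\frac{Rd\log k}{\lambda^2},\frac{N_\star}{\lambda^2}\Big\}
\le\mathcal R^\star\le\sup_{\sigs\in\CC_{R,\kappa}}\E\|\sigh-\sigs\|_F^2
\le C\min\Big\{1,\frac{Rd\log k}{\lambda^2},\frac{N}{\lambda^2}\Big\}.
\]
\end{theorem}

For $k^2\le d$ the two sides agree at every rank and every signal-to-noise ratio. For $k^2>d$ they agree when $Rd\log k\le N^{1/8}$, and we leave larger ranks open. The condition $R\ge2$ is needed: for $R=1$ the leading term of \eqref{eq:sharp} vanishes. Table~\ref{tab} summarizes the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Validity range}&\textbf{Squared error}\\
\midrule
\cite[Theorem~1]{ADD}&$\kappa>0$&$\lesssim\sqrt{Rd\log k}/(\kappa\lambda)$\\
Theorem~\ref{thm:main}&all parameters&$\le4u_\alpha^2/\lambda^2\lesssim Rd\log k/\lambda^2$\\
Theorem~\ref{thm:sharp}&$\lambda\ge\sqrt R\,\Delta+C_0\eta$&$\le(\sqrt{2(R-1)}\,\Delta+C_0\eta)^2/\lambda^2$\\
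Theorem~\ref{thm:minimax} (any estimator)&$R\ge2$, $\kappa\le1/2$, $Rd\log k\le N_\star$&$\gtrsim\min\{1,Rd\log k/\lambda^2\}$\\
\bottomrule
\end{tabular}
\caption{Bounds for a feasible signal. The first three rows are at fixed confidence; the last is for the worst-case risk.}
\label{tab}
\end{table}

\subsection{Related work and contributions}

The rank-one model is due to Montanari and Richard \cite{MR}. Its thresholds as $d\to\infty$ were bounded by Perry, Wein and Bandeira \cite{PWB}, and Jagannath, Lopatto and Miolane \cite{JLM} found the exact threshold and the limiting overlap of the MLE. In a sequel to \cite{ADD}, Aza\"is, Dalmao and De Castro \cite{ADD2} obtain the rate $1/\lambda^2$ with its sharp constant for rank one and odd order, as $\lambda\to\infty$ at fixed $(k,d)$. Zhang and Xia \cite{ZX} give minimax rates for low multilinear rank at fixed order. None of these results covers rank $R$ uniformly in the order and the conditioning.

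The closest work on ill-conditioned low-rank tensors is by Zhang and Kileel. Their covering bound for polynomial images \cite[Theorem~2.6 and Lemma~2.15]{ZK}, combined with Dudley's integral and Lemma~\ref{lem:tube}, would give the rate $Rd\log N/\lambda^2$. Here $\log N$ is of order $k\log d$ when $k^2\le d$. Their later sketching bounds \cite{ZK2} work through polynomials on a variety, in terms of its dimension and degree. They are the nearest precedent for Corollary~\ref{cor:inv}, whose point is the explicit tail rather than the order of magnitude. Bounding a supremum by the dimension of a span of tensor powers is an idea of Barvinok \cite{Bar}, and Dartois and McKenna \cite{DM} use a related moment method for the injective norm of random tensors. We apply it to Hermite polynomials in place of powers.

Three other ingredients have earlier sources. The decomposition of a tensor into layers around a point also appears in \cite{ADD2}. The partial trace identity in Lemma~\ref{lem:basis} is standard for the symmetric subspace; see \cite{Har}. The choice of spikes just below the noise level in Theorem~\ref{thm:sharp}(ii) is borrowed from sparse normal means \cite{DJHS}.

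\medskip\noindent
{\bf Contributions.}
\emph{(i)} An explicit tail bound for the noise level of any cone (Theorem~\ref{thm:HH}), which gives Theorem~\ref{thm:main}.
\emph{(ii)} A localization principle for spans of rank-one tensors (Lemmas~\ref{lem:basis} and~\ref{lem:orth}). It removes the factor $1/\kappa$ from the rank reduction of \cite{ADD} at no cost in the leading term (Theorem~\ref{thm:loc}).
\emph{(iii)} The exact worst-case constant and threshold of the profile MLE at large order (Theorem~\ref{thm:sharp}).
\emph{(iv)} A minimax lower bound with absolute constants (Theorem~\ref{thm:minimax}).
As in \cite{ADD}, the results are statistical, and we do not address the cost of computing \eqref{eq:mle}.

\subsection{Notation}

We put $n:=d-1$ and $\V_0:=\{0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $e_1,\dots,e_d$ is the standard basis. The orthogonal projection onto a subspace $E$ is $P_E$. For a matrix $A$, we write $A^{(i)}$ for its action on the $i$-th mode of a tensor, and $[A]:=\sum_{i=1}^kA^{(i)}$. For unit vectors $z,z'$ and a symmetric tensor $\bt$,
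\[
Q_z:=I-zz^\top,\qquad
\varrho(z,z'):=\sqrt k\,\|Q_z-Q_{z'}\|_\op=\sqrt{k(1-\ip z{z'}^2)},\qquad
\nu_z(\bt):=\sqrt k\,\|Q_z^{(1)}\bt\|_F.
\]
Distances on the sphere always refer to the pseudo-metric $\varrho$. The seminorm $\nu_z$ measures how far $\bt$ is spread away from $z$, and satisfies
\begin{equation}\label{eq:nu}
\nu_z(\bt)^2=\ip{\bt}{[Q_z]\bt},\qquad\nu_{z'}(\bt)\le\nu_z(\bt)+\varrho(z,z')\|\bt\|_F.
\end{equation}

\section{Hilbert functions and coherence-free tail bounds}

\subsection{Hermite--Hilbert bound (HH)}

Let $\He_m$ be the monic Hermite polynomials, so that $\He_{j+1}(x)=x\He_j(x)-j\He_{j-1}(x)$, and let $p_m:=\He_m/\sqrt{m!}$.

\begin{lemma}[Hermite lower envelope]\label{lem:hermite}
If $m\ge1$ and $|x|\ge2\sqrt m$, then $p_m(x)^2\ge e^{2m}/(e\sqrt m)$.
\end{lemma}

\begin{proof}
By parity, take $x\ge2\sqrt m$. For $0\le j<m$ put $q_j:=\He_{j+1}(x)/\He_j(x)$ and $b_j:=\sqrt m+\sqrt{m-j}$. Then $q_0=x\ge b_0$. If $q_{j-1}\ge b_{j-1}$, then $q_{j-1}\ge b_j$, and so $q_j=x-j/q_{j-1}\ge2\sqrt m-j/b_j=b_j$. Hence
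\[
\He_m(x)^2\ge\prod_{j=0}^{m-1}b_j^2\ge m^m\exp\Big(2m\int_0^1\log(1+\sqrt y)\,\mathrm dy\Big)=m^me^m.
\]
Divide by $m!\le e\sqrt m\,(m/e)^m$.
\end{proof}

\begin{theorem}[HH tail bound]\label{thm:HH}
For every cone $\K$ and every integer $m\ge1$,
\[
\P\{\Gamma(\K)>2\sqrt m\}\le e\sqrt m\;\HF_\K(m)\,e^{-2m}.
\]
\end{theorem}

\begin{proof}
For a unit $\bt\in\K$, consider the polynomial $\xi_{\bt}(w):=p_m(\ip w\bt)$. The classical covariance formula for Hermite polynomials reads
\[
\E[\xi_{\bt}(\W)\xi_{\bt'}(\W)]=\ip{\bt}{\bt'}^m=\ip{\bt^{\otimes m}}{{\bt'}^{\otimes m}}.
\]
The families $(\xi_{\bt})$ and $(\bt^{\otimes m})$ have the same Gram matrices, so the $\xi_{\bt}$ span a space of polynomials of dimension $\HF_\K(m)$. Let $(g_i)$ be an orthonormal basis of this space in Gaussian $L^2$. Each $\xi_{\bt}$ equals $\sum_ic_ig_i$ identically, with $\sum_ic_i^2=1$. By Cauchy--Schwarz, $\sup_{\bt}\xi_{\bt}(\W)^2\le\sum_ig_i(\W)^2$, and the right-hand side has mean $\HF_\K(m)$. Apply Lemma~\ref{lem:hermite} and Markov's inequality.
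\end{proof}

\begin{corollary}[Closed-form inversion]\label{cor:inv}
Suppose that $\HF_\K(m)\le B\binom{m+D}m$ for all $m$, with $B\ge1$ and $D$ a positive integer. Then, for every $\alpha\in(0,1)$,
\[
\P\big\{\Gamma(\K)>\sqrt{2\log(B/\alpha)}+2\sqrt D+2\big\}\le\alpha.
\]
In particular, $\E\,\Gamma(\K)^2\le C(D+\log B)$.
\end{corollary}

\begin{proof}
Let $v:=\sqrt{2\log(B/\alpha)}+2\sqrt D+1$, $m:=\lceil v^2/4\rceil$ and $u:=2\sqrt m$, so that $v\le u\le v+1$. We have $e\sqrt m\le e^{u/2}$ and
\[
\binom{m+D}m=\sum_i\binom mi\binom Di\le\sum_i\frac{(mD)^i}{(i!)^2}\le e^{2\sqrt{mD}}=e^{u\sqrt D}.
\]
Theorem~\ref{thm:HH} gives $\P\{\Gamma(\K)>u\}\le B\exp\big(-\frac u2(u-2\sqrt D-1)\big)\le\alpha$. Integrating the tail gives the moment bound.
\end{proof}

\begin{lemma}[Hilbert function of low-rank tensors]\label{lem:hilbert}
For any tensor $\sigs$, the cone $\K=\R\sigs+\V_R$ satisfies
\[
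\HF_\K(m)\le\sum_{m_1+\dots+m_R\le m}\ \prod_{j=1}^R\binom{km_j+n}{n}\le k^{Rn}\binom{m+Rd}{m}.
\]
The same bounds hold for every cone contained in a linear image of $\K$.
\end{lemma}

\begin{proof}
Let $\bt=a_0\sigs+\sum_ja_jt_j^{\otimes k}$. By the multinomial formula, $\bt^{\otimes m}$ is a linear combination of the symmetrizations, over the $m$ blocks of $k$ modes, of
\[
(\sigs)^{\otimes m_0}\otimes t_1^{\otimes km_1}\otimes\dots\otimes t_R^{\otimes km_R},\qquad m_0+\dots+m_R=m.
\]
For fixed $(m_j)$ these lie in a fixed linear image of $\bigotimes_{j\ge1}\T(km_j,d)$. This gives the first inequality. For the second, $\binom{km_j+n}n\le k^n\binom{m_j+n}n$, and $\sum\prod_j\binom{m_j+n}n$ counts the monomials of degree at most $m$ in $Rd$ variables. Finally, $(A\bt)^{\otimes m}=A^{\otimes m}\bt^{\otimes m}$ for a linear map $A$, so linear maps do not increase the Hilbert function.
\end{proof}

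\subsection{Localized orthonormal bases}

For large $k$, the HH bound gives $\Gamma(\V_R)\le(\sqrt2+o(1))\sqrt R\,\Delta$. To remove the factor $\sqrt2$ we use the geometry of rank-one tensors. The next lemma says that cancellation between components cannot move a tensor far from them.

\begin{lemma}[Localization]\label{lem:basis}
Let $t_1^{\otimes k},\dots,t_r^{\otimes k}$ be linearly independent, with $t_j\in\mathbb S^{d-1}$, and let $\bff_1,\dots,\bff_r$ be their Gram--Schmidt orthonormalization. Then $\nu_{t_j}(\bff_j)\le j-1$ for every $j$.
\end{lemma}

\begin{proof}
Fix $j$. Let $U:=\spn(t_1,\dots,t_j)$, of dimension $p\le j$, and work in $U^{\otimes k}$. Let $F:=\spn\{t_i^{\otimes(k-1)}\mid i<j\}$ and $P:=I_U\otimes P_F$.

\noindent$\bullet$ The projection onto symmetric tensors is $S_k=\frac1k\big(I+\sum_{i\ge2}(1\,i)\big)(I_U\otimes S_{k-1})$, where $(1\,i)$ swaps two modes. Its partial trace over the first mode is therefore $\frac{p+k-1}kS_{k-1}$, and
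\[
\tr(PS_k)=\frac{p+k-1}k\dim F\le(j-1)+\frac{(j-1)^2}k.
\]

\noindent$\bullet$ The tensors $\bff_1,\dots,\bff_j$ are symmetric and orthonormal, so $\sum_{i\le j}\|P\bff_i\|_F^2\le\tr(PS_k)$. Since $P\bff_i=\bff_i$ for $i<j$, we get $\|P\bff_j\|_F^2\le(j-1)^2/k$.

\noindent$\bullet$ The operator $Q_{t_j}^{(1)}$ kills $t_j^{\otimes k}$, maps $t_i^{\otimes k}$ into $U\otimes F$ for $i<j$, and commutes with $P$. Hence $Q_{t_j}^{(1)}\bff_j=PQ_{t_j}^{(1)}\bff_j=Q_{t_j}^{(1)}P\bff_j$, which has norm at most $(j-1)/\sqrt k$.
\end{proof}

\begin{lemma}[Separated spans are nearly orthogonal]\label{lem:orth}
Let $E=\spn\{t_i^{\otimes k}\}$ and $F=\spn\{y_j^{\otimes k}\}$ be generated by at most $r$ unit vectors each. If $\varrho(t_i,y_j)\ge L>0$ for all $i,j$, then $\|P_EP_F\|_\op\le4r^2/L$.
\end{lemma}

\begin{proof}
$\bullet$ Let $A$ be a symmetric matrix with $\ip z{Az}=0$, and let $\bff$ be a unit symmetric tensor. The matrix $X:=(I-Q_z/2)AQ_z$ satisfies $A=X+X^\top$, $X=XQ_z$ and $\|X\|_\op\le\|A\|_\op$. Hence $\|[X]\bff\|_F\le\sqrt k\,\|A\|_\op\nu_z(\bff)$, and
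\[
\|[X^\top]\bff\|_F^2=\|[X]\bff\|_F^2+\ip{\bff}{[XX^\top-X^\top X]\bff}\le k\|A\|_\op^2\big(\nu_z(\bff)^2+1\big).
\]
Adding the two bounds,
\begin{equation}\label{eq:onebody}
\|[A]\bff\|_F\le\sqrt k\,\|A\|_\op\big(2\nu_z(\bff)+1\big).
\end{equation}

\noindent$\bullet$ Extract bases from the two generating families and apply Lemma~\ref{lem:basis}. Let $\bff$ and $\bff'$ be elements of the resulting orthonormal bases of $E$ and $F$, attached to points $t$ and $y$. Put $\varrho:=\varrho(t,y)$ and $A_0:=tt^\top-yy^\top$. Then $\|A_0\|_\op=\varrho/\sqrt k\le1$ and $\ip t{A_0t}=-\ip y{A_0y}=\varrho^2/k$. Applying \eqref{eq:onebody} to $A_0\mp(\varrho^2/k)I$ gives
\[
\|([A_0]-\varrho^2)\bff\|_F\le4r\varrho,\qquad\|([A_0]+\varrho^2)\bff'\|_F\le4r\varrho.
\]
As $[A_0]$ is self-adjoint, $2\varrho^2|\ip{\bff}{\bff'}|\le8r\varrho$. The matrix of these inner products has at most $r$ rows and columns, and its entries are bounded by $4r/L$.
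\end{proof}

\subsection{Localized tail bound}

For a tuple $\bm z=(z_1,\dots,z_r)$ of unit vectors, define the cone
\[
\UU(\bm z):=\Big\{\sum_{j=1}^ra_jt_j^{\otimes k}\ \Big|\ a_j\in\R,\ \varrho(t_j,z_j)\le1\Big\}.
\]
Its noise level is bounded independently of the order.

\begin{proposition}[Local noise level]\label{prop:local}
For every $\bm z$, one has $\E\,\Gamma(\UU(\bm z))\le C\sqrt{r(d+r)\log(er)}$.
\end{proposition}

\begin{proof}
Let $H_{z,\ell}\subset\T(k,d)$ be the sum of the eigenspaces of $[Q_z]$ with eigenvalues $0,\dots,\ell$. For $\ell\le k$, it is spanned by the symmetrizations of $z^{\otimes(k-\ell)}\otimes x_1\otimes\dots\otimes x_\ell$, with $x_i\in\R^d$. Let $\Pi_\ell$ be the orthogonal projection onto $\sum_jH_{z_j,\ell}$. These projections increase with $\ell$, and $\Pi_\ell=I$ for $\ell\ge k$.

\noindent$\bullet$ \emph{Truncation.} Let $\bt\in\UU(\bm z)$ have unit norm. After extracting a basis from its components, Lemma~\ref{lem:basis} and \eqref{eq:nu} give $\bt=\sum_jc_j\bff_j$ with $\sum_jc_j^2=1$ and $\nu_{z_j}(\bff_j)\le r$. By \eqref{eq:nu}, $\bff_j$ is within $r/\sqrt\ell$ of $H_{z_j,\ell}$. Hence
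\begin{equation}\label{eq:trunc}
\|\bt-\Pi_\ell\bt\|_F\le\sqrt{r^3/\ell}.
\end{equation}

\noindent$\bullet$ \emph{Hilbert function of the truncation.} Let $\ell\le k$. A tensor lies in $\ker\Pi_\ell$ if and only if its contractions with $z_1^{\otimes(k-\ell)},\dots,z_r^{\otimes(k-\ell)}$ all vanish. So $\Pi_\ell\bt$ is a fixed linear function of these $r$ contractions. For $\bt=\sum_ja_jt_j^{\otimes k}$ they form the array
\[
\sum_{j=1}^rb_j\otimes t_j^{\otimes\ell},\qquad b_j:=\big(a_j\ip{t_j}{z_i}^{k-\ell}\big)_{i\le r}\in\R^r.
\]
This array is a block of $\sum_j(b_j,t_j)^{\otimes(\ell+1)}$, a symmetric tensor of rank at most $r$ and order $\ell+1$ on $\R^{r+d}$. With $D:=r(d+r)$, Lemma~\ref{lem:hilbert} bounds the Hilbert function of every linear image of $\Pi_\ell\,\UU(\bm z)$ by $(\ell+1)^D\binom{m+D}m$. The bound persists for $\ell>k$, because then $\Pi_\ell=\Pi_k$.

\noindent$\bullet$ \emph{Summation over scales.} Let $\ell_i:=4^ir^3$, $T_0:=\Pi_{\ell_0}$, and $T_i:=\Pi_{\ell_i}-\Pi_{\ell_{i-1}}$ for $i\ge1$. Then $\sum_iT_i=I$ and $T_i=T_i\Pi_{\ell_i}$. By \eqref{eq:trunc}, $\|T_i\bt\|_F\le2^{1-i}$ for unit $\bt\in\UU(\bm z)$. Corollary~\ref{cor:inv} yields
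\[
\E\,\Gamma(\UU(\bm z))\le\sum_{i\ge0}2^{1-i}\,\E\,\Gamma(T_i\,\UU(\bm z))\le C\sum_{i\ge0}2^{-i}\sqrt{D\log(\ell_i+1)}\le C\sqrt{D\log(er)}.\qedhere
\]
\end{proof}

A noise level is a $1$-Lipschitz function of $\W$. By Gaussian concentration and a union bound, for any finite family $\mathcal A$ of $r$-tuples, with probability at least $1-\alpha$,
\begin{equation}\label{eq:union}
\max_{\bm z\in\mathcal A}\Gamma(\UU(\bm z))\le\sqrt{2\log(|\mathcal A|/\alpha)}+C\sqrt{r(d+r)\log(er)}.
\end{equation}
Fix a maximal set $\mathcal Z\subset\mathbb S^{d-1}$ whose points are at mutual distance greater than $1$. Every unit vector is within distance $1$ of $\mathcal Z$. The balls of radius $1/2$ centred on $\mathcal Z$ are disjoint, so the volume bounds of Lemma~\ref{lem:cap} give
\begin{equation}\label{eq:net}
|\mathcal Z|\le(4\sqrt k)^n,\qquad\big|\{z\in\mathcal Z\mid\varrho(z,y)\le L\}\big|\le(4L+2)^n\quad\text{for all }y\text{ and }L.
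\end{equation}

\begin{theorem}[Coherence-free rank reduction]\label{thm:loc}
For every $R\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\Gamma(\V_R)\le\sqrt{R(d-1)\log k+2\log(1/\alpha)}+C\sqrt{R(d+R)\log(eR)}.
\]
\end{theorem}

\begin{proof}
The cones $\UU(\bm z)$ with $\bm z\in\mathcal Z^R$ cover $\V_R$. Apply \eqref{eq:union}, with $2\log|\mathcal Z^R|\le Rn\log k+2Rn\log4$.
\end{proof}

\section{Statistical analysis of the profile MLE}

\subsection{Geometric domination and proof of the main theorem}

The following lemma is the usual basic inequality of least squares. It replaces the Tube Method of \cite{ADD}.

\begin{lemma}[Relative tube inequality]\label{lem:tube}
For every unit tensor $\sigs$,
\[
\|\sigh-\sigs\|_F\le\min_{\sig\in\CC_{R,\kappa}}\|\sig-\sigs\|_F+\frac2\lambda\,\Gamma(\R\sigs+\V_R).
\]
\end{lemma}

\begin{proof}
Let $\sig\in\CC_{R,\kappa}$, $x:=\|\sigh-\sigs\|_F$ and $y:=\|\sig-\sigs\|_F$. All three tensors have unit norm, so $\ip\Y{\sigh}\ge\ip\Y\sig$ gives
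\[
\tfrac\lambda2(x^2-y^2)\le\ip\W{\sigh-\sigs}-\ip\W{\sig-\sigs}\le\Gamma(\R\sigs+\V_R)\,(x+y).
\]
The last step also holds for $\kappa=0$, since a cone and its closure have the same noise level. Divide by $x+y$ if it is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tube}, it suffices to bound $\Gamma(\R\sigs+\V_R)$. Theorem~\ref{thm:HH} and the first inequality of Lemma~\ref{lem:hilbert} give the failure probability \eqref{eq:deltaHH}. Corollary~\ref{cor:inv} with $B=k^{Rn}$ and $D=Rd$ gives the level \eqref{eq:ualpha}.
\end{proof}

\subsection{Near and far components}

In the rest of this section $\sigs\in\mathfrak S_R\cap\CC_{R,\kappa}$. Put
\[
\bth:=\lambda\sigs,\qquad\hat\bth:=\hat\lambda\sigh,\qquad\bh:=\hat\bth-\bth,\qquad\varepsilon:=\frac1{2\log k}<\frac12.
\]
Note that $\varepsilon\sqrt R\,\Delta\le\eta$. We split the error into a part near the signal, which carries little noise, and a far part, which is essentially a projection of the noise.

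\begin{lemma}[Error decomposition]\label{lem:split}
With probability at least $1-\alpha$, there are an integer $s\in\{0,\dots,R\}$, subspaces $F$ and $E$, and a decomposition $\bh=\bh_1+\bh_2$ with $\bth,\bh_1\in F$ and $\bh_2\in E$, such that
\begin{enumerate}
\item[\textup{(a)}] $\|P_F\W\|_F\le C\eta$, \ $\gamma:=\|P_E\W\|_F\le\sqrt s\,\Delta+C\eta$, \ and $\|P_EP_F\|_\op\le\varepsilon$;
\item[\textup{(b)}] $\bh_2=P_E\W-P_E\bh_1$ and $\|\bh_1\|_F\le2\|\bh\|_F$;
\item[\textup{(c)}] $\bth+\bh_1$ lies in the closure of $\V_{R-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$ \emph{The event.} Fix components $t_1^\star,\dots,t_R^\star$ of $\sigs$, and let $L:=16R^2/\varepsilon$. Let $\mathcal A$ be the family of tuples $(t_1^\star,\dots,t_R^\star,z_1,\dots,z_R)$ in which each $z_j$ belongs to $\mathcal Z$ and is within distance $L+2$ of an earlier entry. By \eqref{eq:net},
\[
\log|\mathcal A|\le R\log(2R)+Rn\log(4L+10)\le C\eta^2.
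\]
Apply \eqref{eq:union} at level $\alpha/2$, and Theorem~\ref{thm:loc} at level $\alpha/(2R)$ for each rank up to $R$. With probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\max_{\bm z\in\mathcal A}\Gamma(\UU(\bm z))\le C\eta,\qquad\Gamma(\V_s)\le\sqrt s\,\Delta+C\eta\quad(0\le s\le R).
\end{equation}
We work on this event.

\noindent$\bullet$ \emph{Projections onto a span.} Let $V=\spn\{t_1^{\otimes k},\dots,t_R^{\otimes k}\}$ for arbitrary unit vectors $t_j$. We prove the conclusion with $P_V\Y$ in place of $\hat\bth$. Join two of the points $t_i^\star,t_j$ when their distance is at most $L$. Call $t_j$ \emph{near} if its connected component contains some $t_i^\star$, and \emph{far} otherwise. Let $s$ be the number of far indices and $E$ the span of the far tensors $t_j^{\otimes k}$. Let $F$ be the span of the near ones together with all the $(t_i^\star)^{\otimes k}$.

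List the near points so that each is within distance $L$ of some $t_i^\star$ or of an earlier near point. Complete the list to length $R$ with copies of $t_1^\star$, and replace each entry by a nearest point of $\mathcal Z$. This shows that $F\subset\UU(\bm z)$ for some $\bm z\in\mathcal A$. Also $E\subset\V_s$. So (a) follows from \eqref{eq:event} and from Lemma~\ref{lem:orth} with $r=2R$.

Write $P_V\Y=\bth_1+\bh_2$, with $\bth_1$ in the span of the near tensors and $\bh_2\in E$. Set $\bh_1:=\bth_1-\bth$, so that (c) holds. Since $E\subset V$, we have $0=P_E(\Y-P_V\Y)=P_E\W-P_E\bh_1-\bh_2$. Moreover $\|\bh\|_F\ge\|(I-P_E)\bh_1\|_F\ge(1-\varepsilon)\|\bh_1\|_F$. This proves (b).

\noindent$\bullet$ \emph{The estimator.} If $\kappa>0$, let $V$ be spanned by the components of an admissible decomposition of $\sigh$, repeated if there are fewer than $R$. Every unit tensor of $V$ is feasible, so $\hat\bth=P_V\Y$.

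If $\kappa=0$, take $\sig_i\in\mathfrak S_R$ tending to $\sigh$, and let $V_i$ be spanned by the components of $\sig_i$. Since $\|P_{V_i}\Y\|_F\le\hat\lambda$,
\[
\|P_{V_i}\Y-\hat\lambda\sig_i\|_F^2\le2\hat\lambda^2-2\hat\lambda\ip\Y{\sig_i}\to0,
\]
and so $P_{V_i}\Y\to\hat\bth$. Along a subsequence, $s$ is constant and the associated $P_E$, $P_F$, $\bh_1$, $\bh_2$ converge, the last two being bounded by (b). All the conclusions pass to the limit.
\end{proof}

\subsection{Proof of the sharp error bound}

We use two elementary facts. First, $\hat\bth$ is a nearest point to $\Y$ in the cone $\R\,\CC_{R,\kappa}$, so it maximizes over this cone the gain
\[
\mathcal G(\bth'):=\|\Y-\bth\|_F^2-\|\Y-\bth'\|_F^2=2\ip\W{\bth'-\bth}-\|\bth'-\bth\|_F^2.
\]
Second, expanding the squares gives
\begin{equation}\label{eq:polar}
\|\bh\|_F^2=(\hat\lambda-\lambda)^2+\lambda\hat\lambda\,\|\sigh-\sigs\|_F^2,\qquad
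\mathcal G(\hat\bth)=\hat\lambda^2-\lambda^2-2\ip\W\bth.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(i)}]
We work on the event of Lemma~\ref{lem:split}.

\noindent$\bullet$ By (a), (b) and the bound $\varepsilon\gamma\le C\eta$,
\begin{equation}\label{eq:Wh}
\big|\ip\W\bh-\gamma^2\big|=\big|\ip\W{\bh_1}-\ip{P_E\W}{P_E\bh_1}\big|\le C\eta\|\bh\|_F.
\end{equation}
Since $\mathcal G(\hat\bth)\ge\mathcal G(\bth)=0$, we get $\|\bh\|_F^2\le2\gamma^2+C\eta\|\bh\|_F$. Hence, for every $\lambda$,
\begin{equation}\label{eq:hbound}
\|\bh\|_F\le\sqrt{2s}\,\Delta+C\eta.
\end{equation}

\noindent$\bullet$ As $\sigs\in F$, we have $\hat\lambda\ge\ip\Y{\sigs}\ge\lambda-C\eta$. Suppose that $s=R$. Then $\bh_1=-\bth$ by (c), so $\hat\bth=P_E\W+P_E\bth$ and $\hat\lambda\le\gamma+\varepsilon\lambda$. It follows that
\[
\lambda\le(1+2\varepsilon)(\sqrt R\,\Delta+C\eta)\le\sqrt R\,\Delta+C\eta,
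\]
which is excluded if $C_0$ is large enough. Therefore $s\le R-1$.

\noindent$\bullet$ For $C_0$ large we also have $\sqrt{\lambda/\hat\lambda}\le1+C\eta/\lambda$, and $\|\bh\|_F\le C\lambda$ by \eqref{eq:hbound}. By \eqref{eq:polar},
\[
\lambda\|\sigh-\sigs\|_F\le\sqrt{\lambda/\hat\lambda}\;\|\bh\|_F\le\|\bh\|_F+C\eta\le\sqrt{2(R-1)}\,\Delta+C\eta.\qedhere
\]
\end{proof}

For the converse we place spikes just below the level $\Delta$. The estimator trades each of them for a peak of the noise. It then pays once for the missed spike and once for the spurious one, which explains the factor $2$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(ii)}]
Apply Lemma~\ref{lem:split} with $\alpha=1/\log k$, so that $\eta=o(\Delta)$. All statements below hold with probability tending to one.

\noindent$\bullet$ \emph{The signal.} Take $\bth=\sum_{j\le R}a_je_j^{\otimes k}$ with $a_1=\dots=a_q=a$ and $a^2/\Delta^2\to b\in(0,1)$, as follows. If $\beta<R$, let $q=R$ and $a^2=\lambda^2/R$. If $\beta>R$, let $q=R-1$, fix any $b\in(0,1)$, and put $a^2=b\Delta^2$ and $a_R^2=\lambda^2-qa^2$. For large $k$, every $a_j$ is at least $a$.

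\noindent$\bullet$ \emph{A competitor.} Extend $\{e_1,\dots,e_R\}$ to a maximal set with mutual distances at least $\log k$. By Lemma~\ref{lem:cap}, it has at least $(\sqrt k/\log k)^n$ points. Two distinct points satisfy $|\ip y{y'}|^k\le e^{-(\log k)^2/2}=o(1)$. Divide the points other than the $e_j$ into $R$ groups, each of size at least $M$, where $2\log M=(1-o(1))\Delta^2$. By the Sudakov--Fernique comparison with independent variables and Gaussian concentration, the $j$-th group contains a point $y_j$ with $\ip\W{y_j^{\otimes k}}\ge(1-o(1))\Delta$.

Let $\bth'$ be obtained from $\bth$ by replacing $ae_j^{\otimes k}$ with $\Delta y_j^{\otimes k}$ for $j\le q$. The Gram matrix of its components tends to the identity, so $\bth'\in\R\,\CC_{R,\kappa}$ for large $k$. Thus
\begin{equation}\label{eq:gainlow}
\mathcal G(\hat\bth)\ge\mathcal G(\bth')\ge q(1-b)\Delta^2-o(\Delta^2).
\end{equation}

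\noindent$\bullet$ \emph{The estimator.} By \eqref{eq:hbound}, $\|\bh\|_F=O(\Delta)$. Lemma~\ref{lem:split} and \eqref{eq:Wh} then give
\begin{equation}\label{eq:gainup}
\|\bh\|_F^2=\gamma^2+\|\bh_1\|_F^2+o(\Delta^2),\qquad\mathcal G(\hat\bth)=\gamma^2-\|\bh_1\|_F^2+o(\Delta^2).
\end{equation}
The $d\times d^{k-1}$ unfolding of $\bth$ has singular values $a_1,\dots,a_R$. That of $\bth+\bh_1$ has rank at most $R-s$, by (c). The Eckart--Young theorem gives $\|\bh_1\|_F^2\ge sa^2$, while $\gamma^2\le s\Delta^2+o(\Delta^2)$. Comparison with \eqref{eq:gainlow} forces $s\ge q$.

\noindent$\bullet$ \emph{Conclusion.} If $\beta<R$, then $s=R$. So $\sigh\in E$ and $|\ip{\sigh}{\sigs}|\le\varepsilon\to0$.

If $\beta>R$, the proof of (i) gives $s\le R-1$, so $s=q$. Then \eqref{eq:gainlow} and \eqref{eq:gainup} force $\gamma^2=(q+o(1))\Delta^2$ and $\|\bh_1\|_F^2=(qb+o(1))\Delta^2$. Since $\lambda\ge\Delta$ for large $k$, the second identity in \eqref{eq:polar} gives
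\[
|\hat\lambda-\lambda|\le\mathcal G(\hat\bth)/\lambda+2|\ip\W{\sigs}|\le\big(q(1-b)+o(1)\big)\Delta.
\]
The first identity in \eqref{eq:polar} now yields
\[
\frac{\lambda^2\|\sigh-\sigs\|_F^2}{\Delta^2}\ge\frac{q(1+b)-q^2(1-b)^2}{1+q(1-b)}-o(1).
\]
The fraction on the right tends to $2q=2(R-1)$ as $b\uparrow1$. By a diagonal argument we may let $b$ tend to $1$ slowly with $k$. Part (i) supplies the matching upper bound.
\end{proof}

\section{A non-asymptotic minimax lower bound}

The lower bound comes from a large packing of well-conditioned tensors. Identify $\R^n$ with $e_d^\perp$, and set $\omega:=\frac1{16}(n-1)\log k$. Since $n-1\ge d/3$, this is of order $d\log k$.

\begin{proposition}[Packing]\label{prop:packing}
There is an absolute constant $c_1>0$ such that the following holds for all but finitely many pairs $(k,d)$. For every integer $1\le r\le c_1N_\star/\omega$, the set $\CC_{r,1/2}\cap\T(k,n)$ contains at least $\frac12e^{r\omega/16}$ tensors at mutual Frobenius distance at least $1/8$.
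\end{proposition}

\begin{proof}
See Appendix~\ref{app:deferred}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
$\bullet$ \emph{Upper bound.} The error is at most $2$. By Lemma~\ref{lem:tube}, it is also at most $2\Gamma/\lambda$, where $\Gamma:=\Gamma(\R\sigs+\V_R)$. We have $\E\Gamma^2\le\E\|\W\|_F^2=N$, and $\E\Gamma^2\le CRd\log k$ by Corollary~\ref{cor:inv} and Lemma~\ref{lem:hilbert}.

\noindent$\bullet$ \emph{Small cases.} Both $\omega$ and $N_\star/\omega$ tend to infinity with $k+d$. To see the latter, distinguish three cases. If $k^2\le d$, then $N\ge d^3/6$. If $k^2>d$ and $n\le24$, then $N\ge k^2/2$ and $\omega\le2\log k$. If $k^2>d$ and $n>24$, then $N\ge k^{24}/24!$ and $\omega\le k^2\log k$.

So, outside a fixed finite set of pairs $(k,d)$, Proposition~\ref{prop:packing} applies, $\omega\ge128$ and $c_1N_\star/\omega\ge1$. On that finite set $N_\star$ is bounded. There Le Cam's two-point bound \cite{Tsy}, applied to $\sqrt{1-\xi^2}\,e_d^{\otimes k}\pm\xi e_1^{\otimes k}$ with $\xi=\min(1,1/\lambda)$, gives $\mathcal R^\star\ge c\min(1,\lambda^{-2})$, which suffices.

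\noindent$\bullet$ \emph{General case.} Take $r:=\min\{R-1,\lfloor c_1N_\star/\omega\rfloor\}$, so that $r\omega\ge c\min\{Rd\log k,N_\star\}$. Let $\bt_1,\dots,\bt_M$ be the packing; then $\log M\ge r\omega/32\ge4$. Put
\[
\sig_i:=\sqrt{1-\xi^2}\,e_d^{\otimes k}+\xi\bt_i,\qquad\xi^2:=\min\Big\{1,\frac{r\omega}{256\lambda^2}\Big\}.
\]
Since $e_d$ is orthogonal to the components of $\bt_i$, we have $\sig_i\in\CC_{R,1/2}\subset\CC_{R,\kappa}$. These tensors are at mutual distance at least $\xi/8$. The Kullback--Leibler divergences between the corresponding laws of $\Y$ are at most $2\lambda^2\xi^2\le\frac14\log M$. By Fano's inequality \cite{Tsy}, every test among them has average error probability at least $1-\frac14-\log2/\log M\ge\frac12$. Hence $\mathcal R^\star\ge\frac12(\xi/16)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADD} J.-M. Aza\"is, F. Dalmao and Y. De Castro. Non-asymptotic tail bounds for the Kostlan--Shub--Smale field: Tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665, 2026.

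\bibitem{ADD2} J.-M. Aza\"is, F. Dalmao and Y. De Castro. The $t$-spacing test for a spiked tensor. arXiv:2611.37188, 2026.

\bibitem{Bar} A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.} 2, 2002.

\bibitem{DM} S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

\bibitem{DJHS} D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 1992.

\bibitem{Har} A. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

\bibitem{JLM} A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem{MR} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{Advances in Neural Information Processing Systems} 27, 2014.

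\bibitem{PWB} A. Perry, A. Wein and A. Bandeira. Statistical limits of spiked tensor models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.

\bibitem{SS} D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.} 190, 2012.

\bibitem{Sze} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{ZK} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

\bibitem{ZK2} Y. Zhang and J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174, 2025.

\end{thebibliography}

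\appendix

\section{Deferred proof}\label{app:deferred}

We use the restricted invertibility theorem of Spielman and Srivastava \cite{SS} in the following form. If $A\neq0$ is a positive semidefinite $M\times M$ matrix and $0<\epsilon<1$, then $A$ has a principal submatrix of size at least $\lfloor\epsilon^2\tr A/\|A\|_\op\rfloor$ whose smallest eigenvalue is at least $(1-\epsilon)^2\tr A/M$.

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
Let $\Pi$, $K$ and $p$ be given by Lemma~\ref{lem:kernel}. We take $c_1$ small and, by discarding finitely many pairs $(k,d)$, we take $\omega$ large. Draw $M:=18r$ independent points $t_j$ from the uniform law $\mu$ on $\mathbb S^{n-1}$. Let $A:=(K(t_i,t_j))_{i,j}$ be the Gram matrix of the tensors $\Pi t_j^{\otimes k}$.

\noindent$\bullet$ \emph{A well-conditioned subfamily.} We have $\E\|A-pI\|_F^2\le12M^2/N_\star\le216c_1M/\omega$. So $\|A-pI\|_F\le0.1p\sqrt M$ with probability at least $0.9$. On this event, truncating the eigenvalues of $A$ at $p$ gives a matrix $0\preceq A'\preceq A$ with $\|A'\|_\op\le p$ and $\tr A'\ge0.9pM$. Restricted invertibility with $\epsilon=1/4$ gives a set $J$ of exactly $r$ indices with
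\[
A_J\succeq A'_J\succeq\tfrac9{16}\cdot0.9p\,I\succeq\tfrac14I.
\]
Choose the first such set in a fixed order, and take $J=\{1,\dots,r\}$ off the event. Now draw independent uniform signs $\zeta_j$, and put $\bt:=\sum_{j\in J}\zeta_jt_j^{\otimes k}$.

\noindent$\bullet$ \emph{Good draws.} Call the draw \emph{good} if
\[
A_J\succeq\tfrac14I,\qquad\|\bt\|_F^2\le10r,\qquad\mathcal I(\bt):=\int e^{\omega|\ip{\Pi\bt}{t^{\otimes k}}|}\,\mathrm d\mu(t)\le e^{\omega/288}.
\]
Averaging over the signs gives $\E\|\bt\|_F^2=r$. Averaging over the signs again, and using $1\le\cosh x\le1+\frac12x^2e^{|x|}$,
\[
\E\,\mathcal I(\bt)\le2\big(\E\cosh(\omega K)\big)^M\le2\exp(6M\omega^2/N_\star)\le2e^{108c_1\omega}.
\]
By Markov's inequality, the draw is good with probability at least $0.7$. For a good draw, $\|\Pi\bt\|_F^2\ge r/4$. Also $\bt/\|\bt\|_F\in\CC_{r,1/2}$, because the Gram matrix of $(t_j^{\otimes k})_{j\in J}$ dominates $A_J$.

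\noindent$\bullet$ \emph{Separation.} Fix a good $\bt$, and let $\bt'$ be an independent draw built from points $t_j'$. Then $\ip{\Pi\bt}{\Pi\bt'}\le\sum_{j\le M}|\ip{\Pi\bt}{(t_j')^{\otimes k}}|$, so
\[
\P\{\ip{\Pi\bt}{\Pi\bt'}>r/8\}\le e^{-r\omega/8}\,\mathcal I(\bt)^M\le e^{-r\omega/16}.
\]
As long as fewer than $\frac12e^{r\omega/16}$ good tensors have been selected, a new draw has positive probability of being good and of satisfying $\ip{\Pi\bt}{\Pi\bt'}\le r/8$ with each of them. We can therefore select at least that many. For two selected tensors, the angle between $\Pi\bt$ and $\Pi\bt'$ is at least $\pi/3$. Hence
\[
\Big\|\frac{\bt}{\|\bt\|_F}-\frac{\bt'}{\|\bt'\|_F}\Big\|_F\ge\frac{\sqrt3}2\,\frac{\|\Pi\bt\|_F}{\|\bt\|_F}\ge\frac{\sqrt3}{2\sqrt{40}}>\frac18.\qedhere
\]
\end{proof}

\section{Technical lemmas}

\subsection{Volume of spherical caps}

\begin{lemma}\label{lem:cap}
Let $m\ge1$, let $t$ be uniform on $\mathbb S^m$, and fix $z\in\mathbb S^m$. For $0\le x\le1$,
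\[
(x/2)^m\le\P\{1-\ip tz^2\le x^2\}\le x^m.
\]
\end{lemma}

\begin{proof}
The probability equals $x^mI(x)/I(1)$, where $I(x):=\int_0^1y^{m-1}(1-x^2y^2)^{-1/2}\,\mathrm dy$. One has $1/m\le I(x)\le I(1)\le\pi/2$, and $\pi m/2\le2^m$.
\end{proof}

\subsection{A kernel with small exponential moment}

\begin{lemma}\label{lem:kernel}
For all but finitely many pairs $(k,d)$, there is an orthogonal projection $\Pi$ of $\T(k,n)$ with the following properties. The kernel $K(t,t'):=\ip{\Pi t^{\otimes k}}{(t')^{\otimes k}}$ on $\mathbb S^{n-1}$ depends only on $\ip t{t'}$. Its diagonal value $p$ lies in $[1/2,1]$. For independent uniform $t,t'$,
\[
\E\big[K^2e^{\omega|K|}\big]\le12/N_\star.
\]
\end{lemma}

\begin{proof}
$\bullet$ Let $Z:=\ip t{t'}^k$. For $0<z<1$, Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:Ztail}
\P\{|Z|>z\}\le(1-z^{2/k})^{(n-1)/2}.
\end{equation}
Moreover $-\log(1-z^{2/k})\ge z\sum_{j\le k/2}1/j\ge\frac z2\log k$. So $\P\{|Z|>z\}\le e^{-4\omega z}$, and $\E e^{2\omega|Z|}\le2$.

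\noindent$\bullet$ \emph{The case $k^2>d$.} Take $\Pi=I$, so that $K=Z$ and $p=1$. Since $n\ge2$, we have $(1+\frac{n-1}{1+2i})^4\ge1+\frac n{1+i}$. Hence
\[
\E Z^2=\prod_{i=0}^{k-1}\frac{1+2i}{n+2i}\le\prod_{i=0}^{k-1}\Big(1+\frac n{1+i}\Big)^{-1/4}=N^{-1/4}.
\]
By Cauchy--Schwarz and $|Z|\le1$, $\E[Z^2e^{\omega|Z|}]\le\sqrt{2\E Z^2}\le\sqrt2/N_\star$.

\noindent$\bullet$ \emph{The case $k^2\le d$.} We may assume that $d$ is large. Let $\Pi$ be the projection onto the traceless tensors, which correspond to the harmonic polynomials. They form a space of dimension $N_0\ge\binom{n+k-2}k\ge N/4$. The harmonic part of $x\mapsto\ip tx^k$ is zonal, so $K=g(\ip t{t'})$, where $g$ is the monic Gegenbauer polynomial of degree $k$ and parameter $n/2-1$. The classical formulas for these polynomials \cite[Section~4.7]{Sze} give
\[
p=g(1)=\prod_{i=0}^{k-1}\frac{n-2+i}{n-2+2i}\ge1-\frac{k(k-1)}{2n}\ge\frac12,\qquad\E K^2=\frac{p^2}{N_0}\le\frac4N.
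\]
The coefficients of their three-term recurrence are $\frac{i(i+n-3)}{(2i+n-2)(2i+n-4)}\le\frac in$. The zeros of $g$ are the eigenvalues of the associated Jacobi matrix, so they lie in $[-x_0,x_0]$ with $x_0:=2\sqrt{k/n}$. They are symmetric about $0$, and pairing them gives $|g(x)|\le\max(|x|,x_0)^k$.

For $k\in\{3,4\}$ we have $x_0^k\le Cd^{-3/2}$, and for $5\le k\le\sqrt d$ we have $x_0^k\le Cd^{-5/4}$. As $\omega\le d\log d$, it follows that $x_0^k\le1/\omega$ for large $d$. So $|K|>1/\omega$ implies $|K|\le|Z|$. By Cauchy--Schwarz and \eqref{eq:Ztail},
\[
\E\big[K^2e^{\omega|K|}\big]\le e\,\E K^2+\sqrt{2\P\{|Z|>1/\omega\}}\le\frac{4e}N+\sqrt2\exp\Big(-\frac{n-1}4\,\omega^{-2/k}\Big).
\]
It remains to compare the last exponent with $\log N\le k\log d$. If $k\le\log d$, then $(n-1)\omega^{-2/k}\ge cd^{1/3}(\log d)^{-2/3}$ and $\log N\le(\log d)^2$. If $\log d<k\le\sqrt d$, then $(n-1)\omega^{-2/k}\ge cd$ and $\log N\le\sqrt d\log d$. In both cases the last term is at most $1/N$ for large $d$, uniformly in $k$. Since $4e+1<12$, the lemma follows.
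\end{proof}

\end{document}
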